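\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\TV{\mathrm{TV}}
\def\hf{\hat{f}}
\def\Rseq{\mathcal{R}_{\mathrm{seq}}}
\def\Rpar{\mathcal{R}_{\mathrm{par}}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\title{Additive Trend Filtering with Few Backfitting Sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sadhanala and Tibshirani showed that $k$th order additive trend filtering
attains the minimax rate $dn^{-\gamma}$, where $\gamma=(2k+2)/(2k+3)$, and
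proposed a parallel backfitting algorithm to compute it. We determine how few
sweeps any algorithm of this kind can use. Each of $d$ workers sees the
responses and one input coordinate, has unlimited computing power, and passes
on a message the size of a residual vector. For uniform inputs and
$d\leq n^\gamma$, we prove that the best possible risk after $T$ sweeps is
$$
dn^{-\gamma}+d\,(d/n)^{\gamma+\gamma^2+\cdots+\gamma^T},
$$
up to logarithmic factors. The lower bound is information-theoretic, and holds
even when the workers act in sequence. It is matched by a fully parallel
algorithm built from univariate trend filtering. When $d$ is within
logarithmic factors of $n^\gamma$, it follows that
$(1+o(1))\log\log n/\log(1/\gamma)$ sweeps are necessary and sufficient for the
minimax rate, even with messages of $nd^{0.99}$ bits. For $T\geq3$ we also
obtain the tradeoff between risk and message length, up to $nd$ bits. In
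comparison, the original parallel algorithm needs at least of order $\sqrt d$
iterations to fit the components, however it is tuned.
\end{abstract}

\section{Introduction}

Additive models are usually fit one component at a time, and the cost of
fitting is counted in passes over the components. We ask how many passes are
needed for statistical accuracy. Consider the model
\begin{equation}
\label{eq:model}
Y^i=\sum_{j=1}^d f_j(X^i_j)+\epsilon^i,\qquad i=1,\ldots,n,
\end{equation}
where the inputs $X^i$ are uniform on $[0,1]^d$, the errors $\epsilon^i$ are
$N(0,1)$, and all of these are independent. For an integer $k\geq0$, each
component belongs to
$$
\cF=\Big\{g:[0,1]\to\R \;:\; \TV(g^{(k)})\leq1,\ \|g\|_\infty\leq1,\
\textstyle\int_0^1 g=0\Big\}.
$$
We write $f=\sum_jf_j$, $Y=(Y^1,\ldots,Y^n)$, $X_j=(X^1_j,\ldots,X^n_j)$, and
$\gamma=(2k+2)/(2k+3)$.

Without constraints on the estimator, this problem is well understood.
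\citet{st} proved that additive trend filtering has squared error of order
$dn^{-\gamma}$ for $d\lesssim n^\gamma$, and that this rate is minimax. See
\citet{rwy} and \citet{tz} for sparse additive models, and \citet{fgl} for
dependent inputs. For fixed $d$, one backfitting step from a good pilot
estimate is known to be enough \citep{linton,hm}.

Lower bounds on iterations have mostly been proved for restricted classes of
algorithms. The closest work in setting is \citet{clz}. They split the features
among machines, as we do, and bound the rounds needed to optimize a worst-case
convex criterion, assuming that iterates lie in a span generated by gradients
and Hessian products. The closest in spirit is \citet{cmw}, who show that a
scalar recursion bounds the error of general first order methods for Gaussian
designs, in a proportional limit with a fixed number of iterations. Also with
split features, \citet{he} give an algorithm for sparse additive models, and a
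recent preprint \citep{fd} characterizes the total number of bits needed in a
high-dimensional lasso setting. Communication lower bounds when the
{\it samples} are split are given by \citet{djwz} and \citet{bgmnw}. We know of
no earlier lower bound on the risk in \eqref{eq:model} as a function of the
number of sweeps.

\subsection{Review: cyclic and parallel backfitting}

Backfitting \citep{bht} visits $j=1,\ldots,d$ in turn, and refits component $j$
by smoothing its partial residual against $X_j$. \citet{st} introduced a
variant, derived from the alternating direction method of multipliers (ADMM),
in which the $d$ smoothers run simultaneously; see also \citet{dykstra}. They
proved that it converges and observed a speedup of about 2 at $d=24$. They
expected larger gains in higher dimensions, but gave no iteration bound.

In both algorithms, the update of component $j$ learns about the other
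coordinates only through one or two vectors of length $n$. This is the only
property that our lower bound uses.

\subsection{The limitations of early sweeps}

A heuristic suggests the answer. To the smoother for coordinate $j$, the
unfitted parts of the other components look like noise. If the current total
squared error is $e$, this smoother faces noise of variance about $1+e$, so the
next total error is about
\begin{equation}
\label{eq:heuristic}
d\,\big((1+e)/n\big)^\gamma.
\end{equation}
Iterating from $e=d$ gives the rate in the abstract. Turning this into an upper
bound is fairly direct. The lower bound is harder, because the unfitted
components are not really noise. They are functions of inputs that other
workers hold, and a message may encode those inputs in any way at all. Our main
result is that no encoding beats \eqref{eq:heuristic} by more than logarithmic
factors.

\subsection{Summary of contributions}

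\begin{itemize}
\item In Section \ref{sec:basic}, we define sequential and parallel algorithms
with bounded messages. We also show that the ADMM algorithm needs at least of
order $\sqrt d$ iterations to fit the components.

\item In Section \ref{sec:upper}, we give a parallel algorithm that follows
\eqref{eq:heuristic}. It reaches the rate $dn^{-\gamma}$, with no logarithmic
loss, in $O(\log\log n)$ rounds.

\item In Section \ref{sec:lower}, we state the matching lower bound for all
sequential algorithms, and deduce the optimal number of sweeps. Section
\ref{sec:discuss} lists what remains open.
\end{itemize}

\section{Basic properties}
\label{sec:basic}

\subsection{Sweep algorithms and parallel algorithms}

There are $d$ workers. Worker $j$ knows $X_j$ and $Y$ exactly, remembers
everything it receives, and shares unlimited randomness with the others. Its
messages and its output $\hf_j\in L_2[0,1]$ may be any measurable functions of
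what it knows. The final estimate is $\hf=\sum_j\hf_j$. Let $T,B\geq1$ be
integers.

In a {\it $(T,B)$-sweep algorithm}, the workers act in the order $1,\ldots,d$,
and this order is repeated $T$ times. At each turn, the acting worker passes
$nB$ bits to the next one. Worker $j$ outputs $\hf_j$ at its last turn.

In a {\it $(T,B)$-parallel algorithm}, there are $T$ rounds. In each round but
the last, the workers simultaneously submit vectors in $\Z^n$, and their sum
modulo $2^B$ is announced. In the last round they produce their outputs.

Let $\Rseq(T,B)$ and $\Rpar(T,B)$ be the infimum, over the respective class, of
$$
\sup_{f_1,\ldots,f_d\in\cF}\E\|\hf-f\|_2^2,
$$
where $\|\cdot\|_2$ is the $L_2$ norm for the uniform distribution. A sweep can
simulate a parallel round by passing along the previous total and a running
sum. Hence
\begin{equation}
\label{eq:simulate}
\Rseq(T,2B)\leq\Rpar(T,B).
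\end{equation}
When run in finite precision, both algorithms of \citet{st} are sweep
algorithms, with $B$ a small multiple of the word length. So are their variants
with other smoothers, with momentum, or with tuning parameters chosen by
cross-validation inside each update.

\subsection{A bound on the ADMM iterates}

Let $y$ be the centered response. Penalized trend filtering along coordinate
$j$ is the map $\mathrm{Id}-\Pi_j$, where $\Pi_j$ projects onto a closed convex
set containing $0$. Algorithm 2 of \citet{st}, with augmented Lagrangian
parameter $\eta>0$, starts from $z^{(0)}=0$ and can be written as
$$
z_j^{(t)}=(\mathrm{Id}-\Pi_j)z_j^{(t-1)}+
\frac{y+\eta\sum_\ell(2\Pi_\ell-\mathrm{Id})z_\ell^{(t-1)}}{1+\eta d},
\qquad \theta_j^{(t)}=\eta(\mathrm{Id}-\Pi_j)z_j^{(t)}.
$$
Here $\theta_j^{(t)}\in\R^n$ is the fit of component $j$, and $z_j$ is the sum
$u_j+\gamma_j$ in their ADMM iterations. We write $|\cdot|$ for the Euclidean
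norm.

\begin{lemma}[\textbf{Slow start}]
\label{lem:admm}
For all data, all penalty parameters and all $\eta>0$,
$$
\sum_{j=1}^d|\theta_j^{(T)}|^2\leq T^2|y|^2/d.
$$
\end{lemma}

\begin{proof}
The update is $z\mapsto\frac12z+\frac12(2P-\mathrm{Id})(2\Pi-\mathrm{Id})z$,
where $\Pi=(\Pi_1,\ldots,\Pi_d)$, and $P$ is the proximal map of the convex
function that equals $|y-u|^2/(2\eta)$ at $(u,\ldots,u)$ and is infinite
elsewhere. Reflected proximal maps are nonexpansive, so no step is longer than
the first. Thus $|z^{(T)}|\leq T\sqrt d\,|y|/(1+\eta d)$. Finally,
$|\theta_j^{(T)}|\leq\eta|z_j^{(T)}|$ because each set contains $0$.
\end{proof}

In model \eqref{eq:model}, $\E|y|^2\leq2nd$. If every $\|f_j\|_2^2\geq c$, then
the triangle inequality gives
$$
\frac1n\E\sum_{j=1}^d|\theta_j^{(T)}-f_j(X_j)|^2\geq
\big(\sqrt{cd}-\sqrt2\,T\big)_+^2 .
$$
So the componentwise error stays of order $d$ for of order $\sqrt d$
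iterations.

\section{Error bounds}

\subsection{Notation}

Constants $c,C,n_0>0$ depend only on $k$, and may change from line to line. Set
$$
r=2k+2,\qquad \gamma=\frac r{r+1},\qquad L=\log n,\qquad R=dn^{-\gamma},
$$
and note that $R^{r+1}=d(d/n)^r$. Given $(T,B)$, define
\begin{equation}
\label{eq:w}
\rho=\begin{cases}d/n&T=1,\\ \max\{d/n,\,(B/d)^{1/\gamma^2}\}&T\geq2,\end{cases}
\qquad w_t=R^{r+1}\rho^{-r\gamma^t},\quad t=0,\ldots,T.
\end{equation}
Then $w_t=Rw_{t-1}^\gamma$. When $\rho=d/n$, we have $w_0=d$ and
$w_T=d(d/n)^{r(1-\gamma^T)}$, where $r(1-\gamma^T)=\gamma+\cdots+\gamma^T$.

\subsection{Error bounds for batched parallel backfitting}
\label{sec:upper}

We use univariate trend filtering in constrained form. Given inputs
$x^1<\cdots<x^N$ in $[0,1]$, the falling factorial functions \citep{tf,wst} are
$$
h_i(x)=\prod_{\ell=1}^k(x-x^{i+\ell})\cdot1\{x>x^{i+k}\},
\qquad i=1,\ldots,N-k-1.
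$$
Let $\cH$ consist of all $g=p+\sum_i\alpha_ih_i$, with $p$ a polynomial of
degree at most $k$, such that
$$
k!\sum_i|\alpha_i|\leq1,\qquad \int_0^1g=0,\qquad \|g\|_\infty\leq A.
$$
The first constraint bounds the usual trend filtering penalty. The constant $A$
depends only on $k$ and is fixed in Appendix \ref{app:upper_prelim}. The
{\it trend filtering fit} is the least squares fit over $\cH$, or zero if
$N<k+2$.

\begin{algorithm}[ht]
\caption{Batched parallel backfitting}
\label{alg:batch}
Fix disjoint sets $I_1,\ldots,I_T\subseteq\{1,\ldots,n\}$ with
$|I_t|=\lfloor2^{t-T-1}n\rfloor$, and set $\hf_j^{(0)}=0$.
\begin{enumerate}
\item For $t=1,\ldots,T$, and for $j=1,\ldots,d$ in parallel:
\begin{enumerate}
\item[a.] For $i\in I_t$, round $\hf_j^{(t-1)}(X^i_j)$ to an adjacent multiple
$\theta^i_j$ of $1/d$, independently at random and without bias.
\item[b.] Let $\hf_j^{(t)}$ be the trend filtering fit to
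$\big(X^i_j,\;Y^i-\sum_{\ell\neq j}\theta^i_\ell\big)$, $i\in I_t$.
\end{enumerate}
\item Return $\hf_j=\hf_j^{(T)}$, $j=1,\ldots,d$.
\end{enumerate}
\end{algorithm}

In Algorithm \ref{alg:batch}, the only shared quantities are the integers
$d\sum_\ell\theta^i_\ell$, $i\in I_t$. These are zero for $t=1$, and otherwise
are announced at the end of round $t-1$. They are at most $(A+1)d^2$ in
absolute value, so this is a $(T,B_0)$-parallel algorithm with
$B_0\leq C\log(2d)$. The next result is proved in Appendix
\ref{app:upper_prelim}, \ref{app:upper}.

\begin{theorem}
\label{thm:upper}
Assume model \eqref{eq:model}, with $f_1,\ldots,f_d\in\cF$.
\begin{itemize}
\item[(a)] For $1\leq d\leq n$ and $T\geq1$, Algorithm \ref{alg:batch} satisfies
$$
\E\|\hf-f\|_2^2\leq C\Big(dn^{-\gamma}+d(d/n)^{r(1-\gamma^T)}\Big).
$$
\item[(b)] For $n\geq3$, $d\leq n^\gamma$, $T\geq3$ and $B_0\leq B\leq d$,
$$
\Rpar(T,B)\leq C(\log n)^r\big(dn^{-\gamma}+w_T\big).
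$$
\end{itemize}
\end{theorem}

\begin{remark}[\textbf{Total work}]
The batches are disjoint. Over all rounds of Algorithm \ref{alg:batch}, each
worker smooths at most $n$ points, as many as in one ordinary backfitting
sweep.
\end{remark}

\subsection{Minimax lower bounds}
\label{sec:lower}

Our main result is proved in Appendix \ref{app:lower_prelim}, \ref{app:lower}.

\begin{theorem}
\label{thm:lower}
For all $n\geq n_0$, $1\leq d\leq n^\gamma$ and $T,B\geq1$, with $w_T$ as in
\eqref{eq:w},
$$
\Rseq(T,B)\geq c\bigg(dn^{-\gamma}+\frac{w_T}{(\log n)^{12r+1}}\bigg).
$$
\end{theorem}

The hard example splits the coordinates into $T+1$ groups, carrying random
bumps at successively finer scales. Each scale masks the next, and we show that
a sweep can remove only one mask. The main step, Lemma \ref{lem:mask}, shows
that a scale still acts like Gaussian noise after many bits about its inputs
have been revealed.

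\begin{remark}[\textbf{Optimality for long messages}]
Doubling $B$ changes $w_T$ by at most a constant factor. By \eqref{eq:simulate}
and the two theorems, $\Rseq(T,B)$ and $\Rpar(T,B)$ both equal
$dn^{-\gamma}+w_T$ up to logarithmic factors, whenever $d\leq n^\gamma$,
$T\geq3$ and $2B_0\leq B\leq d$. In particular, $T$ simultaneous rounds are
essentially as good as $Td$ sequential updates in cyclic order.
\end{remark}

The next two results are proved in Appendix \ref{app:cor}.

\begin{corollary}
\label{cor:rate}
Let $n\geq n_0$, $d\leq n^\gamma$ and $2B_0\leq B\leq2B_0+d^{1/(2k+3)}$. For
every $T\geq1$, both $\Rseq(T,B)$ and $\Rpar(T,B)$ lie between
$c(\log n)^{-12r-1}$ and $C$ times
$$
dn^{-\gamma}+d(d/n)^{r(1-\gamma^T)}.
$$
\end{corollary}

\begin{remark}[\textbf{Dimension thresholds}]
In this setting, let $d=n^\alpha$ and fix $T$. Then $T$ sweeps can attain the
minimax rate if and only if
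$$
\alpha\leq1-\frac1{1+\gamma+\cdots+\gamma^{T-1}}.
$$
For $k=0$ and $T=1,2,3,4$, the thresholds are $0$, $2/5$, $10/19$, $38/65$.
They increase to $2/3$. Above the threshold, every algorithm loses a power
of $n$.
\end{remark}

\begin{corollary}
\label{cor:loglog}
For $n\geq3$ and $d\leq n^\gamma$, Algorithm \ref{alg:batch} with
$T=\lceil\log\log n/\log(1/\gamma)\rceil$ has risk at most $Cdn^{-\gamma}$.
Conversely, fix $a,\delta>0$, and let
$n^\gamma(\log n)^{-a}\leq d\leq n^\gamma$ and $B\leq d^{1-\delta}$. If $n$ is
large and $\Rseq(T,B)\leq(\log n)^a$, then
$$
T\geq\frac{\log\log n-\log\log\log n}{\log(1/\gamma)}-C',
$$
where $C'$ depends only on $k,a,\delta$.
\end{corollary}

In this range of $d$, even consistency requires asymptotically as many sweeps
as the minimax rate.

\section{Discussion}
\label{sec:discuss}

We have shown that parallel backfitting can be made to reach the minimax rate
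of additive trend filtering in about $\log\log n/\log(1/\gamma)$ rounds. Near
the largest dimension allowing consistency, no choice of smoother, tuning,
acceleration or encoding lowers the leading constant.

The lower bound applies to any family of input distributions that contains the
uniform one. The upper bound uses uniform inputs and sample splitting, and it
does not compute the solution of the penalized problem of \citet{st}. Dependent
inputs may need more rounds. We also leave open the exact logarithmic factors,
the exact rate for $T=2$ when $B$ exceeds the range in Corollary
\ref{cor:rate}, and sweeps whose order changes from one pass to the next.

\appendix
\section{Appendix}

\subsection{Preliminaries for the proof of Theorem \ref{thm:upper}}
\label{app:upper_prelim}

We need a univariate bound with explicit dependence on the noise level. The
argument is standard, and the treatment of the multipliers follows the idea of
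\citet{hw}.

\begin{lemma}
\label{lem:uni}
Let $U^1,\ldots,U^N$ be i.i.d.\ uniform on $[0,1]$. Independently, let
$\xi^1,\ldots,\xi^N$ be i.i.d.\ and centered, with
$\P(|\xi^i|>x\tau)\leq C_0e^{-x/C_0}$ for all $x>0$, where $\tau\geq1$. For
$g_0\in\cF$, the trend filtering fit $\hat g$ to $(U^i,g_0(U^i)+\xi^i)$ obeys
$$
\E\|\hat g-g_0\|_2^2\leq C\big(\tau^2/(N+1)\big)^\gamma,
$$
with $C$ depending only on $k,C_0$.
\end{lemma}

\begin{proof}
We may assume $N\geq k+2$. Let $\omega$ be the largest of the $N+1$ spacings of
the inputs in $[0,1]$, so that $\E\omega\leq C\log N/N$. We write $\|\cdot\|_N$
and $\langle\cdot,\cdot\rangle_N$ for the empirical norm and inner product.

\step{Approximation.}
Let $k\geq1$, and write $g_0=p+\frac1{k!}\int(\cdot-s)_+^k\,d\nu(s)$, where $p$
is a polynomial of degree at most $k$ and $\nu$ has total variation at most 1.
For each $s$, there is an $i$ such that the sorted inputs
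$x^{i+1},\ldots,x^{i+k}$ all lie within $(k+1)\omega$ of $s$, and then
$\|h_i-(\cdot-s)_+^k\|_\infty\leq C\omega$. Making this substitution and
centering gives a function within $C\omega$ of $g_0$ at all inputs. It lies in
$\cH$ if $A$ is a large enough constant. For $k=0$, the centered step
interpolant of $g_0$ has the same properties.

In the other direction, replacing each $h_i$ in $\hat g$ by
$(\cdot-x^{i+k})_+^k$ and centering gives $\tilde g\in C\cF$ with
$\|\tilde g-\hat g\|_\infty\leq C\omega$. (For $k=0$, take $\tilde g=\hat g$.)
Thus $g^*=\tilde g-g_0$ lies in $\cG=(C+1)\cF$, and comparing residual sums of
squares gives
\begin{equation}
\label{eq:basic}
\|g^*\|_2^2\leq F(g^*)+C\omega\Big(1+\frac1N\sum_i|\xi^i|\Big),\qquad
F(g)=2\langle\xi,g\rangle_N+\|g\|_2^2-\|g\|_N^2.
\end{equation}

\step{Bounding the empirical process.}
Let $\cG_\delta=\{g\in\cG:\|g\|_2\leq\delta\}$. The class $\cG$ is uniformly
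bounded, and its entropy at radius $x$ is at most $Cx^{-2/r}$ in every
empirical norm (\citealp{mammen}; see also Corollary 1 of \citealp{st}). For
such a class of centered functions, and Rademacher signs $\sigma^i$, Theorem
2.1 of \citet{vw} gives
$$
\E\sup_{\cG_\delta}\Big|\sum_{i\leq M}\sigma^ig(U^i)\Big|\leq
C\sqrt M\delta^{1-1/r}\qquad\text{for }\delta\geq M^{-\gamma/2}.
$$
By monotonicity, the bound $C(\sqrt M\delta^{1-1/r}+M^{1-\gamma})$ holds for
all $\delta>0$. It also bounds the root mean square of the supremum. Indeed,
the latter is at most a constant times the mean plus the uniform bound on the
summands \citep[Theorem 6.20]{lt}.

Now symmetrize, write $|\xi^i|=\int_0^\infty1\{|\xi^i|>x\}\,dx$, and put
$p(x)=\P(|\xi^i|>x)$. Conditioning on the $\xi^i$, the inequalities of
Minkowski and Jensen give
\begin{align*}
\Big(\E\sup_{\cG_\delta}\Big|\sum_{i\leq N}\xi^ig(U^i)\Big|^2\Big)^{1/2}
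&\leq C\int_0^\infty\Big(\sqrt{Np(x)}\,\delta^{1-1/r}+(Np(x))^{1-\gamma}\Big)dx\\
&\leq C\tau\big(\sqrt N\delta^{1-1/r}+N^{1-\gamma}\big).
\end{align*}
By symmetrization and contraction, the same bound holds for
$N(\|g\|_2^2-\|g\|_N^2)$. So $F_\delta=\sup_{\cG_\delta}|F|$ satisfies
$\E F_\delta^2\leq C\tau^2\delta^{2-2/r}/N$ for all
$\delta\geq\delta_0=(\tau^2/N)^{\gamma/2}$.

\step{Peeling.}
On the shell $\delta/2<\|g\|_2\leq\delta$, we have
$F(g)-\|g\|_2^2/2\leq F_\delta-\delta^2/8\leq2F_\delta^2/\delta^2$. Summing over
$\delta=2^\ell\delta_0$,
$$
\E\sup_{\cG}\big(F(g)-\|g\|_2^2/2\big)\leq\E F_{\delta_0}+
\frac{C\tau^2}N\sum_{\ell\geq1}(2^\ell\delta_0)^{-2/r}\leq C\delta_0^2.
$$
The term involving $\omega$ in \eqref{eq:basic} has mean at most
$C\tau\log N/N\leq C\delta_0^2$, as does $\|\tilde g-\hat g\|_2^2$. The result
follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
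\label{app:upper}

\step{Part (a).}
Let $e_t=\sum_j\|\hf_j^{(t)}-f_j\|_2^2$. This equals $\|\hf^{(t)}-f\|_2^2$,
since all components are centered. Condition on the batches before $I_t$ and
their rounding variables. For $i\in I_t$, worker $j$ smooths
$f_j(X^i_j)+\xi^i$, where
$$
\xi^i=\epsilon^i+\sum_{\ell\neq j}\big(f_\ell(X^i_\ell)-\theta^i_\ell\big).
$$
These errors are i.i.d.\ and independent of the $X^i_j$. The summands are
independent, centered and bounded by $A+2$, with total variance at most
$e_{t-1}+1$. By Bernstein's inequality, Lemma \ref{lem:uni} applies with
$\tau^2=2+e_{t-1}$. Summing over $j$ and using Jensen's inequality,
$$
\E e_t\leq C_12^{T-t}\Psi(\E e_{t-1}),\qquad\Psi(z)=R\max\{1,z\}^\gamma,
$$
for a constant $C_1\geq1$. The map $\Psi$ is nondecreasing, and
$\Psi(Kz)\leq K^\gamma\Psi(z)$ for $K\geq1$. Writing $\Psi^T$ for its $T$th
iterate, we get
\begin{equation}
\label{eq:iterate}
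\E e_T\leq\prod_{\ell=0}^{T-1}(C_12^\ell)^{\gamma^\ell}\cdot\Psi^T(\E e_0)
\leq C\Psi^T(\E e_0).
\end{equation}
Here $e_0\leq d$. The sequence $u_t=d(d/n)^{r(1-\gamma^t)}$ satisfies $u_0=d$
and $u_t=Ru_{t-1}^\gamma$. By induction, $\Psi^T(d)\leq\max\{R,u_T\}$ if
$R\leq1$, and $\Psi^T(d)=u_T$ if $R>1$. This proves (a).

\step{Part (b).}
If $\rho=d/n$, use (a). Otherwise, $w_2=d(d^2/(nB))^r$. Let
$q=\lceil4\log_2n\rceil$ and $N=\lfloor nB/(2dq)\rfloor\leq n/2$. We first
build a pilot estimate with risk at most $CL^r\max\{1,w_2\}$. If $N<d$, then
$d\leq(2q)^rw_2$, and the zero estimate will do.

Suppose $N\geq d$. In round 1, each worker publishes $q$ binary digits of each
of its first $N$ inputs, using its own share of the $nB$ digits of the sum. In
round 2, the workers append shared uniform random digits, obtaining uniform
points $\tilde X^i$. Each then runs Algorithm \ref{alg:batch} privately on
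$(\tilde X^i,Y^i)_{i\leq N}$, with common rounding variables, and with a number
of rounds $T'$ such that $N^{r\gamma^{T'}}\leq2$.

Functions in $\cF$ have total variation at most $C$, so the law of these data
is within total variation distance
$\sum_i\E|f(X^i)-f(\tilde X^i)|\leq CNd2^{-q}\leq Cn^{-2}$ of model
\eqref{eq:model}. The loss is at most $Cd$. By (a), with $x=dN^{-\gamma}$, the
pilot has risk at most
$$
C(x+x^{r+1}+1/n)\leq C\big(1+d(d/N)^r\big)\leq CL^r\max\{1,w_2\}.
$$
In rounds $3,\ldots,T$, run Algorithm \ref{alg:batch} on the unused samples,
starting from the pilot. By \eqref{eq:iterate}, the final risk is at most
$CL^r\Psi^{T-2}(w_2)\leq CL^r\max\{R,w_T\}$. \qed

\subsection{Preliminaries for the proof of Theorem \ref{thm:lower}}
\label{app:lower_prelim}

The first lemma adapts the decomposition into dense sources of \citet{glmwz}
and \citet{cdgs}, with arbitrary statistics in place of coordinates.

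\begin{lemma}
\label{lem:decomp}
Let $\Gamma$ be a probability measure, and let $(V_\beta)$ be a finite family
of random vectors. For a set $S$ of indices, write $V_S=(V_\beta)_{\beta\in S}$.
Let $q\leq e^{K\Delta}$ be a probability density with respect to $\Gamma$,
where $K,\Delta\geq0$. Then there are nonnegative functions $q_S,g_S$, indexed
by the sets with $|S|\leq K$, such that $g_S$ is a function of $V_S$,
$g_\emptyset=1$, and
$$
q=\sum_Sq_S,\qquad\sum_S\int g_S\,d\Gamma\leq2,\qquad
\E_\Gamma[q_S\mid V_S,V_\beta]\leq e^\Delta g_S\quad\text{for all }S,\beta.
$$
\end{lemma}

\begin{proof}
Start with the remainder $\tilde q=q$, and visit all nonempty sets $S$ in order
of nonincreasing size. At $S$, put
$$
C_S=\big\{\E_\Gamma[\tilde q\mid V_S]>e^{\Delta|S|}\big\},\qquad
q_S=\tilde q\,1_{C_S},\qquad g_S=\E_\Gamma[q_S\mid V_S],
$$
and then subtract $q_S$ from $\tilde q$. Let $q_\emptyset$ be the final
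remainder. The set $C_S$ is null when $|S|>K$, and
$\sum_{S\neq\emptyset}\int g_S\,d\Gamma\leq1$.

Once $S$ has been visited, $\E_\Gamma[\tilde q\mid V_S]\leq e^{\Delta|S|}$, and
this persists because $\tilde q$ only decreases. If $S\neq\emptyset$ and
$\beta\notin S$, then $S\cup\{\beta\}$ was visited before $S$, so
$$
\E_\Gamma[q_S\mid V_S,V_\beta]\leq e^{\Delta(|S|+1)}1_{C_S}\leq e^\Delta g_S.
$$
The case $\beta\in S$ is immediate. The case $S=\emptyset$ holds because all
singletons have been visited.
\end{proof}

For the next two lemmas, fix a finite set $J$, subsets $J^1,\ldots,J^n$ of size
at least $N>0$, and an integer $s\geq1$. For $I\subseteq\{1,\ldots,n\}$, let
$N_I=\sum_{i\in I}|J^i|$, and define
\begin{equation}
\label{eq:xi}
\Xi=\sum_{|I|=s}2^{N_I-|\bigcup_{i\in I}J^i|}\,e^{-N_I/16}.
\end{equation}
Let $\beta$ be uniform on $\{-1,1\}^J$, and let $\beta^i$ be its restriction
to $J^i$.

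\begin{lemma}
\label{lem:exposed}
Fix subspaces $E^i\subseteq\R^{J^i}$ of dimension at most $N/8$. Call row $i$
exposed if $\mathrm{dist}(\beta^i,E^i)^2<|J^i|/2$. The probability that at
least $s$ rows are exposed is at most $\Xi$.
\end{lemma}

\begin{proof}
Let $P$ project onto $E^i$, and let $G$ be an independent standard Gaussian
vector. Using $\cosh x\leq e^{x^2/2}$,
$$
\E e^{|P\beta^i|^2/4}=\E e^{\langle PG,\beta^i\rangle/\sqrt2}
\leq\E e^{|PG|^2/4}\leq2^{N/16}.
$$
So row $i$ is exposed with probability at most
$2^{N/16}e^{-|J^i|/8}\leq e^{-|J^i|/16}$. Hence at most $2^{N_I}e^{-N_I/16}$
values of $(\beta^i)_{i\in I}$ expose all rows in $I$. Each value has
probability at most $2^{-|\bigcup_{i\in I}J^i|}$. Now sum over $I$.
\end{proof}

\begin{lemma}[\textbf{Masking}]
\label{lem:mask}
Let $Z=(Z^1,\ldots,Z^n)\in\prod_i\R^{J^i}$ have density $q\leq e^{N\Delta/8}$
with respect to the standard Gaussian measure $\Gamma$. Let
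$\epsilon\sim N(0,\sigma^2I_n)$, with $Z,\beta,\epsilon$ independent, and put
$$
W^i=\alpha\langle Z^i,\beta^i\rangle+\mu^i(\beta)+\epsilon^i,
\qquad i=1,\ldots,n,
$$
where $\alpha,\sigma>0$ and the functions $\mu^i$ are arbitrary. There is a
probability measure $Q$ on $\R^n$ such that, for all $\|u\|_\infty\leq\tau$ and
all measurable $\phi:\R^n\to[0,1]$,
$$
\E\phi(W+u)\leq\Xi+2e^{\Delta+\chi/2}\Big(\int\phi\,dQ\Big)^{1/2},\qquad
\chi=\tau^2\Big(\frac{2n}{\alpha^2N}+\frac s{\sigma^2}\Big).
$$
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:decomp} with
$V_\beta=(\langle Z^i,\beta^i\rangle)_{i\leq n}$ and $K=N/8$. For each $S$, let
$E_S^i$ be the span of the restrictions to $J^i$ of the sign vectors in $S$.
Call $(S,\beta)$ good if fewer than $s$ rows are exposed for these subspaces.
We have
$$
\E\phi(W+u)=\sum_S2^{-|J|}\sum_\beta\int
\E_\epsilon\phi\big(\alpha V_\beta+\mu(\beta)+\epsilon+u\big)\,q_S\,d\Gamma.
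$$
By Lemma \ref{lem:exposed}, the pairs that are not good contribute at most
$\Xi\sum_S\int q_S\,d\Gamma=\Xi$. In the other terms, the factor multiplying
$q_S$ is a function of $V_\beta$, so we may replace $q_S$ by $e^\Delta g_S$.
Therefore
$$
\E\phi(W+u)\leq\Xi+e^\Delta\int\phi(w+u)\,\bar Q(dw),
$$
where $\bar Q$ is the sum over good pairs of $2^{-|J|}$ times the image of
$g_S\Gamma\otimes N(0,\sigma^2I_n)$ under
$\alpha V_\beta+\mu(\beta)+\epsilon$. Every pair $(\emptyset,\beta)$ is good,
so $\bar Q$ has mass between 1 and 2.

The function $g_S$ depends only on the projections of the $Z^i$ onto the
$E^i_S$. Given these projections, the orthogonal parts are still independent
standard Gaussians under $g_S\Gamma$. So $\bar Q$ is a mixture of Gaussian laws
$\nu$, whose covariance matrices $\Sigma$ are diagonal with
$$
\Sigma_{ii}=\alpha^2\mathrm{dist}(\beta^i,E_S^i)^2+\sigma^2.
$$
For a good pair, $u^T\Sigma^{-1}u\leq\chi$. The likelihood ratio of $\nu$
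shifted by $u$ against $\nu$ has second moment $\exp(u^T\Sigma^{-1}u)$, so
Cauchy--Schwarz gives
$\int\phi(w+u)\,\nu(dw)\leq e^{\chi/2}(\int\phi\,d\nu)^{1/2}$. Average over the
mixture with Jensen's inequality, and let $Q$ be $\bar Q$ normalized.
\end{proof}

Note that $Q$ does not depend on the shift $u$. This will let us replace the
response by a draw that carries no information about the finer scales.

\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

The proof uses round elimination, a method from communication complexity
\citep{nw,mnsw}. Subscripts $t$ now index groups of coordinates. All $o(1)$
terms are as $n\to\infty$, uniformly in $d,T,B,t$.

Fix a smooth odd function $\psi$ supported in $(-1/2,1/2)$, with $|\psi|\leq1$
and $\psi(x)=x$ for $|x|\leq1/4$. There is $c_\psi\in(0,1]$ such that, for
every $m$ and all signs $\beta_{j\ell}$,
\begin{equation}
\label{eq:bumps}
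f_j(x)=c_\psi m^{-r/2}\sum_{\ell=1}^m\beta_{j\ell}\,\psi(mx-\ell+1/2)
\end{equation}
belongs to $\cF$. Distinct bumps, in the same or different coordinates, are
orthogonal in $L_2([0,1]^d)$.

\step{Removing the easy cases.}
Take $m=\lceil n^{1/(r+1)}\rceil$ in every coordinate. Flipping one sign gives
Kullback--Leibler divergence at most 2, so Assouad's lemma
\citep[Theorem 2.12]{tsybakov} shows that every estimator has worst-case risk
at least $cdm^{-r}\geq cR$. It remains to prove the bound $cL^{-12r-1}w_T$, and
this is already implied whenever $w_T\leq CL^{12r}R$.

If $\rho\geq1$ or $T>L$, then $w_T\leq2R^{r+1}\leq2R$ for large $n$. If
$\rho<1$ and $d\leq L^5$, then $w_T\leq w_1\leq d^\gamma R\leq L^5R$. So assume
$\rho<1$, $T\leq L$ and $d>L^5$. For $t=0,\ldots,T$, define
$$
\rho_t=\rho^{\gamma^t},\qquad m_t=\lceil L^{12}\rho_tn/d\rceil,\qquad
a_t=c_\psi m_t^{-r/2},\qquad v_t=da_t^2.
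$$
The $\rho_t$ increase and are at least $d/n$. Hence $m_t\geq L^{12}$, the $v_t$
are nonincreasing, and
\begin{equation}
\label{eq:vw}
cL^{-12r}w_t\leq v_t\leq L^{-12r}w_t=R^{r+1}(L^{12}\rho_t)^{-r}.
\end{equation}
If $v_{T-1}<1$, then $w_T=Rw_{T-1}^\gamma\leq CL^{12r}R$, and we are done.
Otherwise, by \eqref{eq:vw} and $R\leq1$,
\begin{equation}
\label{eq:range}
v_t\geq1\quad\text{and}\quad\rho_t\leq L^{-12},\qquad t=0,\ldots,T-1.
\end{equation}

\step{Constructing the prior.}
Let $D=\lfloor d/(T+1)\rfloor\geq d/(4L)$. Split the first $(T+1)D$ coordinates
into consecutive groups of size $D$, named $G_T,G_{T-1},\ldots,G_0$ in the
order in which they act. For $j\in G_t$, let $f_j$ be \eqref{eq:bumps} with
$m=m_t$ and independent uniform signs. Leftover components are zero. Write
$\beta_t$ for the signs of group $t$.

Write the noise as $\epsilon_0+\cdots+\epsilon_{T-1}$, with independent
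$\epsilon_t\sim N(0,I_n/T)$, and let $\epsilon_T=0$. Define
$$
W_t^i=\sum_{j\in G_t}f_j(X^i_j)+\epsilon_t^i,\qquad
Y_t=W_t+\cdots+W_T,\qquad\tau_t=L\sqrt{v_t}.
$$
Then $Y_0=Y$. By Hoeffding's lemma and \eqref{eq:range}, each $Y_t^i$ is
sub-Gaussian with variance proxy $2v_t$. Thus
\begin{equation}
\label{eq:sup}
\P\big(\|Y_t\|_\infty\leq\tau_t\text{ for }t=1,\ldots,T\big)
\geq1-2nTe^{-L^2/4}=1-o(1).
\end{equation}

\step{Extracting Gaussian inputs.}
For $j\in G_t$, write $X^i_j=(\ell^i_j-1/2+U^i_j)/m_t$, where the cell
$\ell^i_j$ is uniform on $\{1,\ldots,m_t\}$ and $U^i_j$ is independently
uniform on $[-1/2,1/2]$. Then $f_j(X^i_j)=a_t\beta_{j\ell^i_j}\psi(U^i_j)$.

The law $N(0,L^{-2})$ conditioned on $[-1/4,1/4]$ has density at most $L$. We
may therefore generate $U^i_j$ from this law with probability $1/L$, calling the
entry {\it active}, and from a suitable residual law otherwise.

Now modify the model. For each active entry, draw an unconditioned
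$Z^i_j\sim N(0,1)$, use $Z^i_j/L$ in place of $\psi(U^i_j)$ in the response,
and let $U^i_j$ be $Z^i_j/L$ clipped to $[-1/4,1/4]$. The two models can be
coupled to agree except with probability $2nde^{-L^2/32}=o(1)$. We work in the
modified model until the last step.

The {\it environment} consists of the cells, the activity indicators, the
inactive entries and the leftover coordinates. Let
$J_t^i=\{(j,\ell^i_j):j\in G_t\text{ active in row }i\}$, and collect the
Gaussian variables of group $t$ in $Z_t$. Given the environment, all the
$Z_t,\beta_t,\epsilon_t$ are independent, each $Z_t$ is standard Gaussian, and
\begin{equation}
\label{eq:W}
W_t^i=(a_t/L)\langle Z_t^i,\beta_t^i\rangle+\mu_t^i(\beta_t)+\epsilon_t^i,
\end{equation}
where $\mu_t^i$ is the contribution of the inactive entries.

\step{Fixing the environment.}
Put
$$
N=d/L^3\geq L^2,\qquad s_t=\lfloor m_t/32\rfloor,\qquad\kappa_t=s_tN/64,
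$$
and let $\Xi_t$ be \eqref{eq:xi} for the sets $J_t^i$ and $s=s_t$. We claim
that with probability $1-o(1)$,
\begin{equation}
\label{eq:env}
|J_t^i|\geq N\quad\text{and}\quad\Xi_t\leq e^{-\kappa_t},
\qquad\text{for all }i\text{ and all }t<T.
\end{equation}
The size $|J_t^i|$ is binomial with mean $D/L\geq2N$, so it falls below $N$
with probability at most $e^{-L^2/4}$. Condition on activity indicators for
which this never happens. Fix $I$ of size $s_t$, and reveal the cells of its
active entries one at a time. Each repeats an earlier pair $(j,\ell)$ with
conditional probability at most $s_t/m_t\leq1/32$. Hence
$$
\E\,2^{N_I-|\bigcup_{i\in I}J_t^i|}\leq e^{N_I/32},\qquad\text{and so}\qquad
\E\,\Xi_t\leq n^{s_t}e^{-s_tN/32}.
$$
By Markov's inequality,
$\P(\Xi_t>e^{-\kappa_t})\leq e^{s_t(L-N/64)}\leq1/n$. A union bound proves the
claim. From now on, fix an environment satisfying \eqref{eq:env}, and make it
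known to everyone.

\step{Defining a sequence of games.}
Let $b=T(T+1)nB$. For $t=0,\ldots,T$, {\it game $t$} has players
$t,\ldots,T$. Player $p$ sees $Z_p$. The players share randomness and write on
a common board. The speaking order and message lengths are fixed in advance,
and at most $b$ bits are written in total. There are two stages.
\begin{enumerate}
\item The players write in any fixed order, without seeing a response. In game
0, this stage is empty.
\item The vector $Y_t$ is announced. The players then make $T-t$ sweeps, each
in the order $T,T-1,\ldots,t$.
\end{enumerate}
At its turn in the last sweep, player $T$ guesses $\beta_T$. In game $T$, it
must guess during the first stage. The players win if at most a quarter of the
guessed signs are wrong and $\|Y_p\|_\infty\leq\tau_p$ for all $p>t$.

Let $\pi_t$ be the supremum of the winning probability. In game $T$ the guess
is independent of $\beta_T$, so Hoeffding's inequality gives
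\begin{equation}
\label{eq:base}
\pi_T\leq e^{-Dm_T/8}\leq e^{-\kappa_T}.
\end{equation}

\step{Eliminating one sweep.}
Set $\Delta_0=0$, $\Delta_t=16b/N$ for $t\geq1$, and
$\chi_t=3L^7nv_{t+1}/v_t$. We show that, for $t<T$,
\begin{equation}
\label{eq:elim}
\pi_t\leq2e^{-\kappa_t}+2e^{\Delta_t+\chi_t/2}\sqrt{\pi_{t+1}}.
\end{equation}
Fix a strategy for game $t$. By conditioning on its randomness, we may take it
to be deterministic. Let $M$ be the board after the first stage. Each message
depends only on its writer's input and the earlier messages, so the inputs that
produce a given board form a product set $\prod_{p\geq t}A_p(M)$.

It follows that, given $M$, the triple $(Z_t,\beta_t,\epsilon_t)$ is
independent of $(Z_p,\beta_p,\epsilon_p)_{p>t}$. Its three members are still
independent, $\beta_t$ and $\epsilon_t$ keep their laws, and $Z_t$ has density
$1_{A_t(M)}/\Gamma(A_t(M))$.

Call $M$ typical if $\Gamma(A_t(M))\geq e^{-N\Delta_t/8}$. This always holds
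for $t=0$. For $t\geq1$, each atypical board has probability less than
$e^{-2b}$, so
$$
\P(M\text{ is atypical})\leq2^be^{-2b}\leq e^{-\kappa_t},
$$
because $\kappa_t\leq m_td\leq2n\leq b$ by \eqref{eq:range}.

For typical $M$, apply Lemma \ref{lem:mask} to \eqref{eq:W}, with
$\alpha=a_t/L$, $\sigma^2=1/T$ and $\tau=\tau_{t+1}$. Since
$m_tv_t\leq d\leq n$,
$$
\chi=L^2v_{t+1}\big(2nL^5/v_t+s_tT\big)\leq\chi_t.
$$
Call the resulting measure $Q_M$. For atypical $M$, choose $Q_M$ arbitrarily.
Let $\Lambda_M(\cdot\mid w)$ be the conditional law of $Z_t$ given $M$ and
$W_t=w$. Bayes' formula defines it for every $w$, since $\epsilon_t$ has a
positive density.

Players $t+1,\ldots,T$ now play game $t+1$ as follows.
\begin{enumerate}
\item They draw a copy of $Z_t$ from shared randomness, use it to simulate
player $t$ through the old first stage, and then discard it. This produces $M$.
They draw a substitute response $\tilde Y\sim Q_M$ from shared randomness.
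Players $T,\ldots,t+1$ then take their turns of the old first sweep, with
$\tilde Y$ as the response. Player $t$ is not needed for this, because it acts
last.
\item When $Y_{t+1}$ is announced, they draw
$Z_t\sim\Lambda_M(\cdot\mid\tilde Y-Y_{t+1})$ from shared randomness. Everyone
can now simulate player $t$. They continue the old strategy, with response
$\tilde Y$, through the remaining $T-t-1$ sweeps.
\end{enumerate}
This is a valid strategy for game $t+1$. In particular, if $t+1=T$, the guess
is made in the first stage.

The variable $H=(M,(Z_p,\beta_p,\epsilon_p)_{p>t})$ has the same law under both
strategies, and it determines $Y_{t+1},\ldots,Y_T$. Let $\phi_H(y)$ be the
probability that the old strategy meets the winning conditions of game $t$,
when continued from $M$ with response $y$ and with
$Z_t\sim\Lambda_M(\cdot\mid y-Y_{t+1})$. Then $\phi_H=0$ unless
$\|Y_{t+1}\|_\infty\leq\tau_{t+1}$.

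The old strategy wins with probability $\E\phi_H(W_t+Y_{t+1})$. The new one
wins with probability at least $\E\int\phi_H\,dQ_M$, which is therefore at most
$\pi_{t+1}$. Condition on $H$, apply Lemma \ref{lem:mask} with $u=Y_{t+1}$, and
use \eqref{eq:env} and Jensen's inequality. This gives \eqref{eq:elim}.

\step{Solving the recursion.}
For $t<T$, we have $\kappa_{t+1}\geq cL^9n\rho_{t+1}$. We compare this with the
other exponents in \eqref{eq:elim}. First,
$$
v_{t+1}/v_t\leq2^r(\rho_t/\rho_{t+1})^r=2^r\rho_{t+1},
\qquad\text{so}\qquad\chi_t\leq CL^7n\rho_{t+1}.
$$
Second, if $t\geq1$, then $T\geq2$ and $\rho_{t+1}\geq\rho_2\geq B/d$, so
$$
\Delta_t\leq32L^5nB/d\leq32L^5n\rho_{t+1}.
$$
Third, by \eqref{eq:range},
$\kappa_t/\kappa_{t+1}\leq4\rho_t^{1/(r+1)}\leq4L^{-12/(r+1)}$.

Hence $1+\kappa_t+\Delta_t+\chi_t=o(\kappa_{t+1})$. For large $n$, backward
induction from \eqref{eq:base} using \eqref{eq:elim} gives
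$\pi_t\leq3e^{-\kappa_t}$ for all $t$. In particular, $\pi_0=o(1)$.

\step{Deriving the risk bound.}
A $(T,B)$-sweep algorithm gives a strategy for game 0. Player $t$ simulates the
workers in $G_t$, and player 0 also simulates the leftover workers. Only the
messages between players are written on the board, and these total at most $b$
bits. For $j\in G_T$, player $T$ guesses $\beta_{j\ell}$ to be the sign of the
inner product of $\hf_j$ with the corresponding bump.

Combine $\pi_0=o(1)$ with \eqref{eq:sup}, \eqref{eq:env} and the coupling. In
the original model, with probability $1-o(1)$, more than $Dm_T/4$ of these
guesses are wrong. Each bump is orthogonal to all functions of the other
coordinates. So by Bessel's inequality, each wrong guess contributes at least
$a_T^2\int\psi^2/m_T$ to $\|\hf-f\|_2^2$. The Bayes risk is therefore at least
$$
cDa_T^2\geq cv_T/L\geq cL^{-12r-1}w_T,
$$
by \eqref{eq:vw}. The prior is supported on components in $\cF$, so the theorem
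follows. \qed

\subsection{Proofs of Corollaries \ref{cor:rate} and \ref{cor:loglog}}
\label{app:cor}

Let $u_t=d(d/n)^{r(1-\gamma^t)}$. The upper bounds in Corollary \ref{cor:rate}
follow from Theorem \ref{thm:upper}(a) and \eqref{eq:simulate}. For the lower
bounds, apply Theorem \ref{thm:lower} with $2B$ in place of $B$. It suffices to
show $u_T\leq C(R+w_T)$. This is clear for $T=1$, so let $T\geq2$. If
$u_1\leq1$, then $u_T\leq u_2=Ru_1^\gamma\leq R$. If $u_1>1$, then
$(d/n)^{\gamma^2}>d^{-\gamma}\geq cB/d$, since $B\leq Cd^{1-\gamma}$. Thus
$\rho\leq Cd/n$ and $w_T\geq cu_T$.

In the first part of Corollary \ref{cor:loglog}, $\gamma^T\leq1/L$, so
$u_T\leq e^rR^{r+1}\leq e^rR$. In the second part, $R\geq L^{-a}$ and
$\log(1/\rho)\geq c'L$, where $c'>0$ depends on $k,\delta$. Theorem
\ref{thm:lower} gives
$$
L^{-a(r+1)}\exp(c'r\gamma^TL)\leq w_T\leq CL^{a+12r+1}.
$$
So $\gamma^TL=O(\log L)$, and taking logarithms completes the proof. \qed

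\end{document}
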